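# Stochastic complexity and learning times of large finite-state processes on tree-like expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical theory of stochastic complexity fixes the number $k$ of states of a source and charges only for its parameters. Here the cost of the machine is determined as $k$ grows. The machine $F$ is drawn from any prior $\mu$ under which its graph is locally tree-like and expanding, and the source spreads its time over order $k$ states. Uniformly random machines qualify. The probability vectors of the states are independent draws from a density. It is shown that the least redundancy attainable on $n\ge k$ symbols is, in probability,
$$\min\{nG,\ \log(1/\mu(F))+\tfrac12(\alpha-1)k\log(n/k)\}+o(k\log n),$$
where $\alpha$ is the alphabet size and $G$ is the information that the state carries about the next symbol. To this accuracy no predictive code improves on the two-part code. On the time scale $k\log k$, the Bayes predictor is essentially memoryless until time $G^{-1}\log(1/\mu(F))$ and essentially exact afterwards. Under an additional in-degree condition, the same time is the threshold for recovering all but $o(k)$ transitions from one output sequence.

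*AMS Subject Classification:* Primary 62B10, 94A29; secondary 60J10, 68Q45.

*Key words:* Stochastic complexity; finite-state processes; universal coding; model estimation; phase transition.

## 1. Introduction

A finite-state (FS) model consists of a machine, which updates the state after each symbol, and of a probability vector for each state. Rissanen (1984, 1986b) showed that, for almost all parameter values, coding $n$ symbols of a $k$-state source over $\alpha$ letters costs about $\frac12(\alpha-1)k\log n$ bits above the entropy. Weinberger and Feder (1994) proved that a fully predictive code, which re-estimates the machine as it proceeds, pays the same price as a two-part code, which transmits the machine first. This equivalence is what allows one to speak of *the* minimum description length (MDL) of the data. A mixture attains the bound even for individual sequences (Weinberger et al., 1994).

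In these results the source is fixed, and the machine disappears into a constant. That constant is large. Naming a typical machine takes about $(\alpha-1)k\log k$ bits, which exceeds the cost of the parameters until $n$ is about $k^3$. The theory is therefore silent on the period in which the model is actually learned, although finite samples are a principal motive for the predictive approach (Rissanen, 1986a). One might expect the equivalence to fail there, because a predictive code could exploit partial knowledge long before a full description pays off. This happens when a table of $k$ random bits is read at $n$ random places: the predictive cost is about $k(1-e^{-n/k})$, rather than $\min\{n,k\}$.

Earlier work does not seem to decide the question. Strong converses for universal and hierarchical coding (Merhav and Feder, 1995; Feder and Merhav, 1996) lead to a capacity or a mutual information, which remains to be evaluated. The index of resolvability (Barron and Cover, 1991) bounds it from above. The general estimates of Haussler and Opper (1997) concern independent observations, and results for Markov chains with many states (Tatwawadi et al., 2018; Han et al., 2023) concern visible states. For an unknown machine there are results on consistency (Rudich, 1985) and on polynomial learnability, from independent strings (Clark and Thollard, 2004) or from labelled examples (Freund et al., 1997; Cheng, 2026). They do not give the exact sample size at which learning takes place.

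We show that the equivalence survives, to first order, for every prior on machines that meets three regularity conditions, when the parameters are drawn independently from a density. The conditions say that the graph is locally a tree, that it has no bottleneck, and that the source uses order $k$ states. For such sources partial knowledge is worthless. A code must either give up the whole benefit of the memory of the source, or pay the full description length of the machine and its parameters. Each machine thus has a definite learning time, proportional to its description length. Under a further condition on in-degrees, this time is also the threshold for estimating the machine. Abrupt transitions of this type are known for sparse estimation from independent samples (Reeves et al., 2019; Niles-Weed and Zadik, 2021). Here there is one unlabelled sequence, the states are not observed, and nothing is assumed about the overlap of two draws from the prior.

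The main step, in Section 3, shows that any code which compresses the source at all determines the machine up to $o(k\log k)$ bits. Turning a predictor into a short description is an idea borrowed from the theory of pseudorandomness (see Trevisan, 2001). Section 2 contains the definitions, and Section 4 returns to predictive coding and sequential decisions.

## 2. Stochastic complexity for ensembles of finite-state models

Let $A$ be an alphabet of $\alpha\ge2$ letters. Logarithms are binary, and $\|\cdot\|$ is the $\ell^1$ norm. A machine $F=(S,f,z_0)$ has a next-state function $f:S\times A\to S$ and an initial state from which all states are reachable. Machines that differ by a renaming of states are identified. We write $zw$ for the state reached from $z$ by the word $w$, and call $(z,a)$ an edge from $z$ to $za$. The in-degree of $z$ is $d(z)$, and $\Gamma$ is the multigraph obtained by ignoring directions.

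A source $\mathscr X=(F,\theta)$ attaches a probability vector $\theta_z$ to each state. With $Z_0=z_0$, it draws $X_{t+1}$ from $\theta_{Z_t}$ and moves to $Z_{t+1}=f(Z_t,X_{t+1})$. Let $P_z$ be the law of the output started at $z$, and let $P\triangleq P_{z_0}$. Let $\Pi$ be the transition matrix of the states, and let $\pi_n$ be the empirical distribution of $Z_0,\dots,Z_{n-1}$.

An *ensemble* is a sequence of priors $\mu=\mu_k$ on machines with at most $k$ states. We draw $F$ from $\mu$, and then draw the $\theta_z$ independently from a fixed law $\nu$ having a density on the simplex. The symbols $\Pr$ and $E$ refer to the joint law of source and output. Limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability. Put
$$\bar p\triangleq\int\theta\,d\nu,\qquad G\triangleq\int D(\theta\|\bar p)\,d\nu,\qquad b\triangleq\max_a\log\frac1{\bar p(a)},\qquad \lambda_i\triangleq\int\sum_a\theta(a)^i\,d\nu .$$
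Then $G>0$, $\lambda_2<1$, and $\lambda_i\to0$ as $i\to\infty$. Let $\bar P$ be the memoryless process with marginal $\bar p$. If the states $zw$, $|w|\le j$, are distinct, then averaging over $\theta$ gives
$$E\,P_z(w)=\bar P(w)\quad(w\in A^j),\qquad E\sum_{w\in A^j}P_z(w)^i=\lambda_i^{\,j}.\tag{1}$$

A *code* is a sub-probability $Q$ on $A^n$, which may depend on $\mu$, $\nu$ and $n$. Its redundancy is $\log(P(X^n)/Q(X^n))$, where $X^n=X_1\cdots X_n$. Let $K_F$ be the process that uses the estimator of Krichevsky and Trofimov (1981) in each state of $F$. Their bound and the concavity of the logarithm give, for $n\ge k$ and all $\theta$ and $x^n$,
$$\log\frac{P(x^n)}{K_F(x^n)}\le\frac{(\alpha-1)k}2\log\frac nk+O(k).\tag{2}$$
We compare the two-part (semi-predictive) code length
$$l(x^n)\triangleq1+\min\Big\{-\log\bar P(x^n),\ \min_M\,[-\log\mu(M)-\log K_M(x^n)]\Big\}$$
with arbitrary codes. The best of these in the mean is the Bayes process $U(x^n)\triangleq E\,P(x^n)$.

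Call a state $(s,\gamma)$-*tame* if the states within distance $s$ of it in $\Gamma$ number at most $k^\gamma$ and induce a tree. Define also
$$\varphi_\eta\triangleq\sup_{n\ge k\log k}E\Big[\max_{|V|\le\eta k}\pi_n(V)\,\Big|\,\mathscr X\Big],\qquad \bar d\triangleq\sup_{n\ge k\log k}E\Big[\sum_z\pi_n(z)d(z)\,\Big|\,\mathscr X\Big].$$
The ensemble is *regular* if the following conditions hold.

- (R1) For every $\gamma>0$ there is $c>0$ such that all but $o(k)$ states are $(c\log k,\gamma)$-tame.
- (R2) For every $\varepsilon>0$ there is $c>0$ such that, w.h.p., more than $ck$ edges leave every $V\subseteq S$ with $\varepsilon k\le|V|\le(1-\varepsilon)k$.
- (R3) $\lim_{\eta\to0}\limsup_kE\varphi_\eta=0$.

For model estimation we use one more condition, which is automatic when in-degrees are bounded.

- (R4) $\bar d$ is bounded in probability.

The basic example is the reachable part of a uniformly random next-state function on $\{1,\dots,\kappa\}$, with $z_0=1$. It has $\rho\kappa+O(\sqrt\kappa)$ states in probability, where $\rho>0$ solves $\rho=1-e^{-\alpha\rho}$ (Grusho, 1973; Cai and Devroye, 2017). Taking $\kappa=\lfloor(k-k^{2/3})/\rho\rfloor$ and conditioning on having at most $k$ states, which holds w.h.p., we obtain the *uniform ensemble*.

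**Lemma 1.** *The uniform ensemble satisfies (R1)–(R4), and $\log(1/\mu(F))=(1+o(1))(\alpha-1)k\log k$. Moreover, for every $\delta>0$ there are sets $\mathscr C_k$ of machines, of probability at least $1-\delta$ in this ensemble, such that every ensemble supported on them satisfies (R1)–(R4).*

The proof is in the appendix. From now on the ensemble is assumed regular. For a threshold $p$, call an edge $(z,a)$ *heavy* if $\theta_z(a)\ge p$, and *light* otherwise.

**Lemma 2.** *Given $\gamma,\eta>0$, there are $p\in(0,1/\alpha]$ and $J$ such that w.h.p. at most $\gamma k$ edges are light and the following holds. If $V_0\supseteq\dots\supseteq V_J$, $|V_J|\ge\eta k$, and all heavy edges from each $V_{j+1}$ end in $V_j$, then some $V_j$ has at least $(1-\gamma)k$ states and at most $\gamma k$ outgoing edges.*

**Proof.** Take $c\le\gamma$ from (R2) with $\varepsilon=\min\{\gamma,\eta\}$. Choose $p$ so that w.h.p. at most $ck/2$ edges are light, and let $J\ge2\alpha/c$. For some $j<J$ we have $|V_j\setminus V_{j+1}|\le k/J$. An edge leaving $V_j$ is light or starts in this difference, so there are at most $ck$ of them. By (R2), $|V_j|>(1-\gamma)k$. □

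**Lemma 3.** *Fix $c>0$. Let $\pi$ be the empirical distribution of $Z_t$, $n_0\le t<n$, where $N\triangleq n-n_0\ge c\max\{n,k\log k\}$, and let $N(z,a)$ count the uses of the edge $(z,a)$ at these times.*

(a) *For every $\delta>0$ there is $\eta>0$ such that, for large $k$ and with probability at least $1-\delta$, all sets $V$ with $|V|\le\eta k$ have $\pi(V)\le\delta$.*

(b) *$\sum_{z,a}|N(z,a)/N-\pi(z)\theta_z(a)|=o(1)$ and $\|\pi\Pi-\pi\|=o(1)$.*

(c) *$\sum_z\pi(z)g(\theta_z)=\int g\,d\nu+o(1)$ for every bounded measurable $g$. Also, $n^{-1}\log(P(X^n)/\bar P(X^n))\to G$ in mean.*

(d) *If a random set $V$ has $\pi(V)=1-o(1)$, then $|V|=k-o(k)$.*

**Proof.** Part (a) follows from (R3), since $\pi\le(2/c)\pi_{n'}$ for $n'=\max\{n,\lceil k\log k\rceil\}$.

The quantities $N(z,a)-N\pi(z)\theta_z(a)$ are sums of martingale differences, and their variances add up to at most $N$. Hence the first sum in (b) has mean at most $\sqrt{\alpha k/N}$. The second quantity exceeds the first by at most $2/N$.

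For (c), regard $g$ as a function of the state. By (b), $\pi g=\pi\Pi^jg+o(1)$ for fixed $j$. At a tame state, $\Pi^jg(z)$ has mean $\int g\,d\nu$ and, by (1), variance at most $\lambda_2^j\sup g^2$. For large $j$ it is thus close to its mean at all but a small fraction of the states, and (a) applies. For the last assertion take $n_0=0$ and $g=D(\cdot\|\bar p)\le b$. The log-likelihood ratio differs from $\sum_{t<n}g(\theta_{Z_t})$ by a martingale of variance $O(n)$.

For (d), fix small $\gamma,\delta$. Take $\eta$ from (a), and then $p,J$ from Lemma 2. Let $V_j$ consist of the states from which every heavy path of length at most $j$ lies in $V$. Then
$$p^J\pi(S\setminus V_J)\le\sum_{i\le J}\pi\Pi^i(S\setminus V)=o(1).$$
So, with probability at least $1-\delta-o(1)$, we have $|V_J|\ge\eta k$ and hence $|V|\ge(1-\gamma)k$. □

## 3. The main results

**Theorem 1.** *Let the ensemble be regular, let $n=n(k)\ge k$, and put*
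$$R_n\triangleq\min\Big\{nG,\ \log\frac1{\mu(F)}+\frac{(\alpha-1)k}2\log\frac nk\Big\}.$$
*Then every sequence of codes $Q$ satisfies*
$$\log\frac{P(X^n)}{Q(X^n)}\ge R_n-o(k\log n).\tag{3}$$
*Both $Q=2^{-l}$ and $Q=U$ have redundancy $R_n+o(k\log n)$. If $n=O(k\log k)$, these error terms are also $o(k\log k)$ in mean.*

Up to $o(k\log k)$, the two branches of $R_n$ meet at the *learning time*
$$T\triangleq G^{-1}\log(1/\mu(F)).$$
To describe its role in model estimation, number the states of two machines by distinct integers from $1$ to $k$, so that the number of pairs $(z,a)$ at which both next-state functions are defined and equal is largest. Let $\Delta(F,F')$ be $\alpha k$ minus this number.

**Theorem 2.** *Let the ensemble be regular, fix $c>0$ and $0<\varepsilon<1$, and let $n=\lceil ck\log k\rceil$.*

(a) *If (R4) holds, there is an estimator $\hat F(X^n)$ such that $\Pr\{T\le(1-\varepsilon)n,\ \Delta(F,\hat F)>\delta k\}\to0$ for every $\delta>0$.*

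(b) *For $\delta=\varepsilon cG/4$ and every estimator, $\Pr\{T\ge(1+\varepsilon)n,\ \Delta(F,\hat F)\le\delta k\}\to0$.*

Theorem 1 rests on Lemmas 4 and 5 below. The first says that a code which compresses the data recognizes many states. The second says that recognizing many states amounts to knowing the machine. Given $\delta>0$ and a collection $\mathscr B$ of subsets of $A^L$, let
$$S(\mathscr B)\triangleq\{z:\ P_z(B)\ge\delta\text{ for some }B\in\mathscr B\}.$$
We call $\mathscr B$ a $\delta$-*family* if it has at most $k\log^2k$ members, each with $\bar P(B)\le2^{-\delta L}$.

**Lemma 4.** *Let $Q$ be a probability on $A^n$, with $n\ge k$ and $L=\Theta(\log k)$. Let $\mathscr B(X^n)$ consist of the sets*
$$B_t\triangleq\{w\in A^L:\ Q(X^tw)>2^{\delta L}Q(X^t)\bar P(w)\},\qquad0\le t\le n-L.$$
*Then $\bar P(B_t)\le2^{-\delta L}$ and, for large $k$,*
$$\Pr\Big\{\log\frac{Q(X^n)}{\bar P(X^n)}\ge(2+3b)\delta n,\ \ \pi_n(S(\mathscr B(X^n)))<\delta\Big\}\le Le^{-\delta^2n/(2L)}.$$

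**Proof.** The first assertion is Markov's inequality. Let $\chi_t$ indicate that $X_{t+1}\cdots X_{t+L}\in B_t$. Azuma's inequality, applied to each residue class of $t$ modulo $L$, gives
$$\sum_t\chi_t\le\delta n+\sum_tP_{Z_t}(B_t)$$
outside an event of the stated probability. If $\pi_n(S(\mathscr B(X^n)))<\delta$, the right-hand side is at most $3\delta n$.

Each symbol contributes at most $b$ to $\log(Q/\bar P)$, and the $L$ symbols after time $t$ contribute at most $\delta L+bL\chi_t$. The blocks of one residue class cover all but at most $2L$ symbols. Averaging over the classes yields $\log(Q/\bar P)\le(1+3b)\delta n+2bL$. □

**Lemma 5.** *Fix $\varepsilon,\delta\in(0,1)$ and $c>0$, and let $n\ge ck\log k$. There are $L=\Theta(\log k)$ and, for each $\delta$-family $\mathscr B$, a list $\mathscr L(\mathscr B)$ of at most $k^{\varepsilon k}$ machines, with the following property. For large $k$, with probability at least $1-\delta$, every $\delta$-family with $\pi_n(S(\mathscr B))\ge\delta$ has $F\in\mathscr L(\mathscr B)$.*

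**Proof.** The plan is to give a few states, called landmarks, a short sample of their output. A set that recognizes the neighborhood of a state will match nearby landmarks and few others. This locates the successors of the state at a small fraction of the usual $\log k$ bits.

Put $\gamma=\varepsilon/(22\alpha)$. By (R1), choose $L=\Theta(\log k)$ so that $\alpha^L\le k^\gamma$ and all but $o(k)$ states are $(3L,\gamma)$-tame. In this proof "tame" means $(2L,\gamma)$-tame. A *sketch* of a state $y$ consists of $m$ independent words of length $L$ drawn from $P_y$. Given the source, sketches of different states are independent. A set $B$ *accepts* $y$ if it contains at least $\delta m/8$ of these words. The next lemma is proved in the appendix.

**Lemma 6.** *If the constant $m$ is large enough, then w.h.p. every $B\subseteq A^L$ with $\bar P(B)\le2^{-\delta L/2}$ accepts at most $k^{3\gamma}$ tame states.*

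Fix such an $m$ with $e^{-m\delta^2/32}\le\gamma$. Let $\zeta=1/(2m)$, and choose $r$ with $(1-\zeta)^r\le\gamma$. Take $\eta$ from Lemma 3(a) with $\delta^2/9$ in place of $\delta$, and take $p,J$ from Lemma 2. Put
$$q=r+J,\qquad \ell=q\lceil65p^{-q}\delta^{-4}\rceil .$$
With probability at least $1-\delta$, for large $k$, all of the following hold:

- the conclusions of Lemma 2 and Lemma 3(a);
- $\|\pi_n\Pi^i-\pi_n\|\le\delta^2/8$ for $i\le\ell$;
- at most $\gamma k$ states fail to be $(3L,\gamma)$-tame;
- given the source, the conclusion of Lemma 6 has probability at least $1/2$.

Fix such an outcome, and a $\delta$-family with $\pi_n(S(\mathscr B))\ge\delta$.

*Recognition spreads to almost all states.* For $B\in\mathscr B$, let $B^+$ be the set of $w\in A^L$ such that the first $L$ letters of $vw$ form a word of $B$, for some $v$ with $|v|\le\ell$. For large $k$,
$$\bar P(B^+)\le2\alpha^\ell2^{b\ell}\bar P(B)\le2^{-\delta L/2}.$$
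Let $V_j$ be the set of $z$ for which a single $B\in\mathscr B$ satisfies $P_y(B^+)\ge\delta/4$ at every $y$ reachable from $z$ by at most $j$ heavy edges. These sets decrease, and heavy edges from $V_{j+1}$ end in $V_j$. We claim that
$$\pi_n(V_q)\ge\delta^2/8.\tag{4}$$

Run the source afresh from a state $\tilde Z_0$ drawn from $\pi_n$, and let $B\in\mathscr B$ maximize $P_{\tilde Z_0}(B)$. Let $\Phi_i$ be the probability that the first $L$ symbols form a word of $B$, given $\tilde Z_0$ and the first $i$ symbols. This is a martingale in $[0,1]$, and $\Phi_i\le P_{\tilde Z_i}(B^+)$ for $i\le\ell$. Since $\Phi_0\ge\delta$ with probability at least $\delta$, we have $\Phi_i\ge\delta/2$ with probability at least $\delta^2/2$.

If (4) fails, the event $\{\Phi_i\ge\delta/2,\ \tilde Z_i\notin V_q\}$ has probability at least $\delta^2/4$ for each $i\le\ell-q$. On this event, a heavy path of length at most $q$ leads to a state $y$ with $P_y(B^+)<\delta/4$. The path is followed with probability at least $p^q$, and the martingale then falls by at least $\delta/4$. Therefore
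$$E(\Phi_{i+q}-\Phi_i)^2\ge p^q\delta^4/64 .$$
Summing over $\ell/q$ disjoint intervals gives $E(\Phi_\ell-\Phi_0)^2>1$, which is impossible. This proves (4).

It follows that $|V_q|>\eta k$. Lemma 2, applied to $V_r,\dots,V_q$, provides $V\subseteq V_r$ with at least $(1-\gamma)k$ states and at most $\gamma k$ outgoing edges. For $z\in V$, let $B(z)$ witness that $z\in V_r$.

*Landmarks locate almost all edges.* Draw the sketches, and independently make each tame state a landmark with probability $\zeta$. From each state $z$ fix a heavy path of $r-1$ edges, which exists since $p\le1/\alpha$. Let $\psi(z)$ be the first landmark on it, if there is one. Let $V'$ be the set of $z\in V$ such that $\psi(z)$ exists and is accepted by $B(z)^+$. Call an edge $(z,a)$ *located* if $z\in V$, $za\in V'$, and $B(z)^+$ accepts $\psi(za)$.

Consider a heavy edge within $V$ whose origin $z$ is $(3L,\gamma)$-tame. The path from $za$ consists of $r$ distinct tame states, so $\psi(za)$ exists with probability at least $1-\gamma$. Started at $\psi(za)$, the source gives probability at least $\delta/4$ to both $B(z)^+$ and $B(za)^+$. By Hoeffding's inequality, each of these sets fails to accept $\psi(za)$ with probability at most $\gamma$. The edge is thus located with probability at least $1-3\gamma$.

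With probability at least $3/4$, at most $12\alpha\gamma k$ such edges are not located. We may therefore fix sketches and landmarks for which this holds, the conclusion of Lemma 6 holds, and there are at most $2\zeta k$ landmarks. Counting the edges excluded above, at most $15\alpha\gamma k$ edges of $F$ are not located.

*The description.* Order $\mathscr B$ in a fixed way, and number the states of $V$ first, in nondecreasing order of $B(z)$. Given $\mathscr B$, the following data determine $F$.

1. The number of states, the initial state, the sets $V$ and $V'$, the landmarks, and the set of located edges. These take $O(k)$ bits.
2. The monotone map $z\mapsto B(z)$. This takes $O(k\log\log k)$ bits.
3. The sketches of the landmarks. These take at most $2\zeta kmL\log\alpha\le\gamma k\log k$ bits.
4. The map $\psi$ on $V'$. Each value is one of at most $k^{3\gamma}$ accepted landmarks, so this takes at most $3\gamma k\log k$ bits.
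5. The ends of the located edges. Each fiber of $\psi$ has at most $k^\gamma$ states, so each end is one of at most $k^{4\gamma}$ known candidates. This takes at most $4\alpha\gamma k\log k$ bits.
6. The ends of the other edges. These take at most $15\alpha\gamma k\log k$ bits.

The total is below $22\alpha\gamma k\log k=\varepsilon k\log k$. Let $\mathscr L(\mathscr B)$ consist of all machines having such a description. □

**Proof of Theorem 1.** Suppose that each $x^n$ is assigned a list $\mathscr L(x^n)$ of machines. Summing the inequality $\mu(F)P(x^n)\le2^{-a}Q(x^n)$ over $x^n$ and $F\in\mathscr L(x^n)$ gives
$$\Pr\Big\{F\in\mathscr L(X^n),\ \log\frac{P(X^n)}{Q(X^n)}\le\log\frac1{\mu(F)}-a\Big\}\le2^{-a}\max_{x^n}|\mathscr L(x^n)|.\tag{5}$$
In proving (3) we may enlarge $Q$ to a probability.

First let $n\le Ck\log k$, so that the parameter term of $R_n$ is $o(k\log k)$. Fix $\varepsilon\in(0,1)$ and consider the event
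$$\log\frac{P(X^n)}{Q(X^n)}\le\min\Big\{nG,\log\frac1{\mu(F)}\Big\}-2\varepsilon k\log k.\tag{6}$$
If $nG\le\varepsilon k\log k$, its probability vanishes, because a redundancy below $-a$ has probability at most $2^{-a}$. Otherwise, Lemma 3(c) shows that on (6) we have $\log(Q/\bar P)\ge\varepsilon n/C$, except with vanishing probability. For every small $\delta$, Lemmas 4 and 5 then give $F\in\mathscr L(\mathscr B(X^n))$, except with probability $\delta+o(1)$. By (5), the event (6) has probability at most $\delta+o(1)$. This proves (3) in the present range.

Next let $n>n_1\triangleq\lceil(\alpha+1)k\log k/G\rceil$. There are at most $k^{\alpha k+1}$ machines, so $\log(1/\mu(F))\le n_1G$ w.h.p. The redundancy on the first $n_1$ symbols is thus at least $\log(1/\mu(F))-o(k\log k)$. For the remaining symbols define
$$Q_F(x^n)\triangleq K_F(x^{n_1})\,Q(x_{n_1+1}\cdots x_n\mid x^{n_1}).$$
By (2), their redundancy is at least $\log(P(X^n)/Q_F(X^n))-O(k\log\log k)$. We bound this by a volume argument in the manner of Rissanen (1984).

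Let $h=\lceil n/(k\log k)\rceil$. By Lemma 3(d), $k-o(k)$ states are visited at least $h$ times. The symbols emitted at a state can be generated in advance as an independent sequence. By Hoeffding's inequality, w.h.p., the frequencies of the first $h$ of them are within $h^{-1/2}\log k$ of $\theta_z$ in each coordinate, for all $z$.

Let $\Theta(F,x^n)$ be the set of $\theta$ for which at least $(1-\varepsilon)k$ states are visited $h$ times, have this accuracy, and have $\nu$-density at most $\log k$ at $\theta_z$. Then $\theta\in\Theta(F,X^n)$ w.h.p., while the prior probability of every $\Theta(F,x^n)$ is at most
$$v\triangleq2^k\big[(\log k)(2h^{-1/2}\log k)^{\alpha-1}\big]^{\lceil(1-\varepsilon)k\rceil}.$$
As in (5), $\Pr\{\theta\in\Theta(F,X^n),\ P(X^n)\le2^aQ_F(X^n)\}\le2^av$. Hence, w.h.p.,
$$\log\frac{P(X^n)}{Q_F(X^n)}\ge(1-\varepsilon)\frac{(\alpha-1)k}2\log\frac nk-O(k\log\log k).$$
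This completes the proof of (3).

The upper bound for $l$ follows from (2) and Lemma 3(c). When $n$ is a small multiple of $k\log k$, use $\log(P/\bar P)\le bn$ instead of the latter. Since $X^n$ has law $U$, we have $-\log U(X^n)\le l(X^n)+\log k$ w.h.p., which gives the upper bound for $U$.

Finally let $n=O(k\log k)$. Then $R_n\le nG$, and the negative part of any redundancy has bounded mean. So the deficit in (3) is $o(k\log k)$ in mean. The redundancy of $l$ is at most $bn+1$, so its excess over $R_n$ is also $o(k\log k)$ in mean. The same follows for $U$, whose mean redundancy is no larger. □

**Proof of Theorem 2(b).** At most $k^{\delta k}2^{O(k)}$ machines $F$ satisfy $\Delta(F,\hat F)\le\delta k$. On $\{T\ge(1+\varepsilon)n\}$, Lemma 3(c) gives $\log(P/\bar P)\le\log(1/\mu(F))-\varepsilon nG/2$, except with vanishing probability. Apply (5) with $Q=\bar P$. □

Part (a) requires a separate argument and is proved in the appendix. We turn to two consequences. Write $\hat H(x^n\mid M)$ for the empirical entropy of a symbol given the state of the machine $M$.

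**Corollary 1.** *Consider the uniform ensemble.*

(a) *For $n\ge k$, the least attainable redundancy is*
$$\min\{nG,\ \tfrac12(\alpha-1)k\log(nk)\}+o(k\log n).$$
*The semi-predictive code of Rissanen (1986b) attains it without knowledge of $k$ or $\nu$.*

(b) *If $n\ge k^2$ and $0<\varepsilon<1$, then w.h.p. every machine $M$ with at most $(1-\varepsilon)k$ states has $\hat H(X^n\mid M)\ge H(\bar p)-\varepsilon$, whereas $\hat H(X^n\mid F)\le H(\bar p)-G+o(1)$.*

**Proof.** The formula follows from Theorem 1 and Lemma 1. Rissanen's code sends the index of $M$ in a list ordered by number of states, and then uses $K_M$. There are at most $j^{\alpha j}/(j-1)!$ machines with $j$ states, so the index of $F$ costs $(\alpha-1)k\log k+O(k)$ bits at most. The one-state machine comes within $O(\log n)$ bits of $\bar P$. This proves (a).

By Lemma 3(b) and (c), $-n^{-1}\log\bar P(X^n)=H(\bar p)+o(1)$, and the assertion about $F$ follows. Fix a finite set of positive probability vectors such that every probability vector is dominated by $2^{\varepsilon/4}$ times one of them. There are at most $k^{(1-\varepsilon)(\alpha-1)k}2^{O(k)}$ models with these parameters and at most $(1-\varepsilon)k$ states.

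If some $M$ violates (b), one of these models has $\log(Q/\bar P)\ge\varepsilon n/2$. Its sets $B_t$ depend only on its current state, and so belong to a fixed $\delta$-family. The bound of Lemma 4 can be summed over all the models. By Lemma 5, with $\varepsilon/3$ in place of $\varepsilon$, the machine $F$ then lies in a fixed set of at most $k^{(1-\varepsilon/2)(\alpha-1)k}$ machines, except with probability $\delta+o(1)$. By Lemma 1 that set has vanishing probability. Since $\delta$ is arbitrary, (b) follows. □

Weinberger and Feder (1994, Lemma 4) separate a fixed wrong machine from the true one by some positive entropy gap. Part (b) shows that, for a typical large source, every machine with one percent fewer states loses essentially the entire gain $G$.

**Corollary 2.** *Let the ensemble be regular and let $n=\lceil ck\log k\rceil$. Put $U_t\triangleq U(\cdot\mid X^t)$. Let $p_t=\bar p$ for $t<T$, and $p_t=\theta_{Z_t}$ for $t\ge T$. Then*
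$$\frac1n\sum_{t<n}E\|U_t-p_t\|\to0 .$$

**Proof.** For a process $Q$, let $r_t(Q)$ be its expected redundancy on $t$ symbols, given the source. It is nondecreasing in $t$. Apply Theorem 1 and Lemma 3(c) on a fine finite grid of times. Uniformly in $t\le n$, with errors $o(n)$ in mean, we get
$$r_t(U)=G\min\{t,T\},\qquad r_t(\bar P)=Gt,\qquad r_t(Q)\ge G\min\{t,T\}.$$
Let $s=\min\{n,\lceil T\rceil\}$. Then $E[r_n(U)-r_s(U)]=o(n)$, and Pinsker's inequality settles the terms with $t\ge s$.

For the others, let $Q$ have conditional laws $(U_t+\bar p)/2$. Then
$$E\sum_{t<s}\sum_a\theta_{Z_t}(a)\log\frac{U_t(a)+\bar p(a)}{2\sqrt{U_t(a)\bar p(a)}}=E\Big[\frac{r_s(U)+r_s(\bar P)}2-r_s(Q)\Big]\le o(n).$$
Each logarithm is nonnegative, and is bounded away from zero unless $U_t(a)$ is near $\bar p(a)$. By Lemma 3(c), the weights $\theta_{Z_t}(a)$ are bounded below at all but an arbitrarily small fraction of the times. □

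## 4. Discussion

Theorem 1 shows that, for regular ensembles, the header of the two-part code represents a cost that every code must bear. In the uniform ensemble, the familiar term $\frac12(\alpha-1)k\log n$ accounts for only half of the redundancy at the learning time. Beyond that time it is correct to first order only when $\log n/\log k\to\infty$.

Corollary 2 carries over to sequential decisions. For any bounded loss and $n=\lceil ck\log k\rceil$, acting on $U$ is asymptotically as good as knowing the source from time $T$ on. Before $T$, the predictions of $U$ are essentially those of the memoryless model.

On the same time scale, the optimal mean redundancy is also attained by a plug-in code, that is, by an FS-generated process in the sense of Weinberger and Feder. At time $t$, use the one-state model $\bar p$ if $\|U_t-\bar p\|\le\delta$. Otherwise draw $(F',\theta')$ from the posterior, and use $F'$ with parameters $(1-\delta)\theta'_z+\delta\bar p$.

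The drawn source and $X^t$ have the same joint law as the true source and $X^t$, so Corollary 2 applies to both. At all but $o(n)$ times, the code therefore predicts $\bar p$ before $T$, and has divergence $O(\delta)$ from $\theta_{Z_t}$ after $T$. Each remaining time costs at most $b+\log(1/\delta)$ bits. Letting $\delta\to0$ slowly, and fixing the random draws at their best values, gives mean redundancy $ER_n+o(k\log k)$.

Several questions remain. The estimator in Theorem 2 is a draw from a posterior, and we have not shown that the machine minimizing the two-part length is close to $F$. The plug-in code above is covered only for $n=O(k\log k)$. Our estimates do not give the width of the transition, and they do not apply to graphs with many short cycles. Finally, the procedures considered here search or sum over all machines. We do not know whether a polynomial-time code can learn a uniformly random source from $O(k\log k)$ symbols.

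## Appendix

**Proof of Lemma 1.** We work with the random function on all $\kappa$ states. A given machine with $j$ states is its reachable part with probability $(\kappa-1)\cdots(\kappa-j+1)\kappa^{-\alpha j}$. Since $j=k-o(k)$, this gives the formula for $\log(1/\mu(F))$.

*Condition (R1).* The expected number of self-avoiding paths of length $i$ from a given state in $\Gamma$ is at most $(2\alpha)^i$. So a ball of radius $s$ has mean size at most $2(2\alpha)^s$. If the ball contains a cycle, some such path of length at most $3s$ has an additional edge joining its end to one of its states. This has probability $O(s(2\alpha)^{3s}/\kappa)$. Take $s=c\log k$ with $c$ small.

*Condition (R2).* The expected number of $m$-element sets with fewer than $m/2$ outgoing edges is at most
$$(e\kappa/m)^m2^{\alpha m}(m/\kappa)^{3m/2}.$$
For a suitable constant $s_0>0$, this is at most $2^{-m}$ when $m\le s_0\kappa$. Hence w.h.p. no such set has $\log\kappa\le m\le s_0\kappa$.

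Suppose that $\varepsilon\kappa\le|V|\le(\rho-\varepsilon)\kappa$ and that the set $C$ of edges leaving $V$ has at most $c\kappa$ elements, where $3c<\varepsilon$. Choose $W_0\subseteq V$ of size $\lceil3c\kappa\rceil$, and let $W$ be the set reachable from $W_0$ without using $C$. Then $W\subseteq V$, and all edges leaving $W$ lie in $C$. Consequently $m\triangleq|W|>s_0\kappa$.

For fixed $W_0$, $C$ and $m$, the exploration of $W$ reveals independent uniform states. The first $\alpha m-\lfloor c\kappa\rfloor$ of them must take at most $m$ distinct values. Let $3\omega>0$ be the minimum of $1-e^{-\alpha s}-s$ over $s_0\le s\le\rho-\varepsilon$. For $c\le\omega$, the mean number of distinct values is at least $m+2\omega\kappa$. By the bounded differences inequality, the probability is at most $e^{-8\omega^2\kappa/\alpha}$. For small $c$ this outweighs the number of choices of $(W_0,C,m)$.

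*Conditions (R3) and (R4).* We use Theorem 1 of Bordenave et al. (2019). Let the rows of a $\kappa\times\kappa$ stochastic matrix be independent uniform permutations of given probability vectors $(p_{ij})_j$. Assume that:

- their average entropy $H$ is bounded;
- $\max_i\sum_jp_{ij}\log^2p_{ij}=o(\log\kappa)$;
- $\lim_{\epsilon\to0}\limsup_\kappa\kappa^{-1}\#\{(i,j):p_{ij}>1-\epsilon\}=0$.

Then w.h.p. there is a unique stationary law $\pi_\infty$, and the largest total variation distance from it after $\lceil2H^{-1}\log\kappa\rceil$ steps is $o(1)$.

This applies to $\Pi$ after conditioning on $\theta$ and on which letters share an end at each state, since the expected number of states with such sharing is bounded. By submultiplicativity, on an event $\mathscr M$ of probability tending to one,
$$\max_z\|\Pi^t(z,\cdot)-\pi_\infty\|\le4\cdot2^{-t/(C\log k)}\quad\text{for all }t,\tag{7}$$
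with $C$ a constant.

Let $t_0=\lceil\log^3k\rceil$. Run the source for $t_0$ steps from state 1, and then independently from state 2, revealing edges and parameters only when needed. A *collision* is a newly revealed edge that ends at a state already seen. W.h.p. the first walk has no collision and avoids state 2. Call this event $\mathscr A$.

Two collisions of the second walk have probability $O(t_0^4/k^2)$. With fewer, the second walk can end at $Z_{t_0}$ only by landing on $Z_s$ at some step $s$, and then repeating the remaining symbols of the first walk. Jointly with $\mathscr A$, this has probability at most $\kappa^{-1}\sum_s\lambda_2^{t_0-s}$. Thus
$$E[1_{\mathscr A}\,\Pi^{t_0}(2,Z_{t_0})]=O(1/k).$$
By (7) and Markov's inequality, the set $W_u\triangleq\{z:\pi_\infty(z)>u/k\}$ has $E[1_{\mathscr M}\pi_\infty(W_u)]\le O(1/u)+o(1)$.

On $\mathscr M$, for all $n\ge k\log k$, (7) also gives
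$$E[\pi_n(W_u)\mid\mathscr X]\le\pi_\infty(W_u)+o(1),\qquad E\Big[\sum_{z\notin W_u}\pi_n(z)^2\,\Big|\,\mathscr X\Big]\le\frac{u+O(1)}k .$$
By the Cauchy–Schwarz inequality, $\varphi_\eta\le\pi_\infty(W_u)+\sqrt{\eta(u+O(1))}+o(1)$ on $\mathscr M$. This proves (R3).

For $t\le t_0$, the edges revealed by the first walk contribute at most $1+o(1)$ to $E\,d(Z_t)$, and the other edges at most $\alpha$. On $\mathscr M$, the values of $E[d(Z_t)\mid\mathscr X]$ for $t>t_0$ are within $o(1)$ of the value at $t_0$. Hence $E[1_{\mathscr M}\bar d]=O(1)$, proving (R4).

*The sets $\mathscr C_k$.* Let $\xi_i$ be the largest of the following variables: the numbers of exceptional states in (R1) for $\gamma=1,\frac12,\dots,\frac1i$, divided by $k$; the indicators of failure in (R2) for $\varepsilon=1,\frac12,\dots,\frac1i$; the variable $\varphi_{\eta_i}$; and the indicator of $\bar d>C_i$. Choose $\eta_i$, $C_i$ and $k_i$ so that $E\xi_i\le\delta4^{-i}$ for $k\ge k_i$. Let $\mathscr C_k$ consist of the machines with $E[\xi_i\mid F]\le2^{-i}$ whenever $k_i\le k$. By Markov's inequality it has probability at least $1-\delta$. Any ensemble on these sets has $\limsup_kE\xi_i\le2^{-i}$ for all $i$, which implies (R1)–(R4). □

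**Proof of Lemma 6.** Fix $F$, $B$ and a tame state $y$. Put $L_0=\lfloor\delta L/(4b)\rfloor$ and $i=\lceil\delta m/8\rceil$. Write
$$P_y(B)=\sum_{u\in A^{L_0}}P_y(u)Y_u,\qquad Y_u\triangleq P_{yu}\{w:uw\in B\}.$$
By tameness, the variables $Y_u\in[0,1]$ are independent of one another and of the weights $P_y(u)$. By (1),
$$\sum_uEY_u\le2^{bL_0}\bar P(B)\le2^{-\delta L/4}.$$
Expand the $i$th power of the sum, and average over the $Y_u$. Each successive index either is new or repeats one of fewer than $i$ earlier indices. Therefore, using (1) again,
$$E\,P_y(B)^i\le E\big(2^{-\delta L/4}+i\max_uP_y(u)\big)^i\le2^i\big(2^{-\delta Li/4}+i^i\lambda_i^{L_0}\big).$$
Since $\lambda_i\to0$ and $L_0=\Theta(\log k)$, the last expression is at most $k^{-3}$ for a large constant $m$ and all large $k$. Thus $B$ accepts $y$ with probability at most $2^mk^{-3}\le k^{-2}$.

If $B$ accepts more than $k^{3\gamma}$ tame states, a greedy choice finds $s=\lceil k^{2\gamma}\rceil$ of them at mutual distances above $2L$. Their acceptances depend on disjoint sets of parameters and are independent. There are at most $2^{k^\gamma}$ sets $B$, so the total probability is at most $2^{k^\gamma}k^sk^{-2s}\to0$. □

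**Proof of Theorem 2(a).** Replace $\mu$ by its conditional law given $T\le(1-\varepsilon)n$. By passing to subsequences, we may assume that this event has probability bounded away from zero. The new ensemble then satisfies (R1)–(R4), and its learning time is at most $n_0\triangleq\lceil(1-\varepsilon)n\rceil$.

Draw $\mathscr X'=(F',\theta')$ from the posterior given $X^n$, and let $Z'_t$ be its state after reading $X^t$. The two sources play symmetric roles. We show that $\Delta(F,F')=o(k)$. Fixing the auxiliary randomness then gives a deterministic estimator.

*The two sources predict alike.* They are conditionally independent given $X^n$. Since $I(\mathscr X;X^t)$ is the mean redundancy of $U$, Theorem 1 gives
$$I(X^n;\mathscr X'\mid\mathscr X,X^{n_0})\le I(X^n;\mathscr X'\mid X^{n_0})=I(\mathscr X;X^n)-I(\mathscr X;X^{n_0})=o(n).\tag{8}$$
Fix $j$, and let $\tau$ be independent and uniform on $\{n_0,\dots,n-2j\}$. Denote the two states at time $\tau$ by $Z,Z'$, and those at time $\tau+2j$ by $Z_+,Z'_+$. Let $W$ be the word emitted in between, with halves $W_1,W_2$.

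Below, laws and entropies are conditional on the two sources, but not on $\tau$. By (8), the chain rule and convexity, the mean divergence of the law of $W$ given $(Z,Z')$ from $P_Z$ is $o(1)$. By symmetry, the same holds with $P'_{Z'}$ in place of $P_Z$. In particular,
$$I(W;Z\mid Z')=o(1).\tag{9}$$
By Pinsker's inequality there is also a sequence $\xi\to0$ such that, w.h.p.,
$$\|\theta_{Z_{\tau+i}}-\theta'_{Z'_{\tau+i}}\|\le\xi/2,\qquad0\le i\le2j.\tag{10}$$

Let $\sigma$ be the supremum of the $\nu$-measures of balls of radius $2\xi$, so that $\sigma\to0$. Take $s=\Theta(\log k)$ from (R1) with $\gamma=1$. Call a state of $F$ *clean* if it is $(s,1)$-tame and no two of its distinct predecessors have parameters within $2\xi$. At most $\alpha k/d$ states have in-degree above $d$. Each other state has such a pair of predecessors with probability at most $d^2\sigma$. Hence only $o(k)$ states are not clean. By Lemma 3(a), all of $Z_\tau,\dots,Z_{\tau+2j}$ are clean w.h.p.

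When this and (10) hold, $Z_{\tau+i}$ is the predecessor of $Z_{\tau+i+1}$ whose parameter is nearest to $\theta'_{Z'_{\tau+i}}$. This rule thus errs with probability $e=o(1)$. With $h_2$ the binary entropy function, Fano's argument gives
$$H(Z_{\tau+i}\mid Z_{\tau+i+1},Z'_{\tau+i})\le h_2(e)+\big(e\,E\log^2d(Z_{\tau+i+1})\big)^{1/2}=o(1),$$
where we used (R4) and $\log^2d\le2d$. Summing over $i$ yields $H(Z\mid Z_+,Z',W)=o(1)$. Together with (9), this shows that $H(Z_+\mid Z',W)=H(Z\mid Z')-o(1)$.

The laws of $(Z,Z')$ and $(Z_+,Z'_+)$ differ by $O(1/n)$ on a set of at most $k^2$ points. So $H(Z_+\mid Z'_+)=H(Z\mid Z')+o(1)$. As $Z'_+$ is a function of $(Z',W)$, we obtain the first of the relations
$$I(Z_+;Z',W\mid Z'_+)=o(1),\qquad I(Z'_+;Z,W\mid Z_+)=o(1).\tag{11}$$
The second follows by symmetry.

*Similar states form a forest.* Form a graph $\mathscr P$ whose vertices are the ordered pairs $(z,y)$ of distinct clean states with $\|\theta_z-\theta_y\|\le\xi$. For each letter $a$, join $(z,y)$ to $(za,ya)$ when both are vertices. We claim that w.h.p. $\mathscr P$ has no undirected cycle.

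Two distinct edges at a vertex $(z,y)$ have distinct projections on the first coordinate. Indeed, clean states carry no loops, and outgoing edges are determined by their letters. So two edges with the same projection would both enter $(z,y)$, from pairs $(z_1,y_1)$ and $(z_1,y_2)$ with $y_1\ne y_2$. Then $y$ would not be clean. The same holds for the second coordinate.

Going round a cycle of $\mathscr P$ would therefore give two non-backtracking walks $(z_i)$ and $(y_i)$ of length $s$ in $\Gamma$. They start at tame states, and satisfy $z_i\ne y_i$ and $\|\theta_{z_i}-\theta_{y_i}\|\le\xi$ for all $i$. Such walks are self-avoiding and determined by their ends, so there are at most $k^4$ pairs of them. For a fixed pair, the graph with edges $\{z_i,y_i\}$ has more than $s$ vertices, none isolated. It therefore contains a forest with at least $s/2$ edges, and the constraints hold with probability at most $\sigma^{s/2}$. Since $k^4\sigma^{s/2}\to0$, the claim follows.

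*Each state sequence determines the other.* The following use of the forest resembles the mass-transport method (Häggström, 1997). Let $Y$ be a copy of $Z$, conditionally independent of $Z$ given $(Z',W)$, and let $Y_+$ be the state reached from $Y$ by $W$. On $\{Z_+\ne Y_+\}$, except with vanishing probability, the two trajectories form a path of $2j$ edges in $\mathscr P$.

Root each tree of $\mathscr P$. A path first approaches the root and then recedes from it. So one of two events occurs:

(i) $W_1$ equals a fixed function of $(Z,Y)$;

(ii) $(Z_{\tau+j},W_2)$ equals a fixed function of $(Z_+,Y_+)$.

Let $\beta$ be the law of $Z$. For $u,v>0$ put
$$e_1\triangleq\beta\{z:\beta(z)>u/k\},\qquad e_2\triangleq\beta\{z:\max_{w\in A^j}P_z(w)>v\}.$$
By (9) and Pinsker's inequality, drawing $Y$ from the law of $Z$ given $Z'$ alone changes the joint law by $o(1)$. The law of $W$ given $(Z,Z',Y)$ is then $P_Z$, up to $o(1)$ on average. Hence (i) has probability at most $v+e_2+o(1)$.

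By the first relation in (11), we may draw $Y_+$ from the law of $Z_+$ given $Z'_+$ alone. By the second, we may then draw $Z'_+$ from its law given $Z_+$ alone. These replacements change the law of $(Z,W,Y_+)$ by $o(1)$, and make $Y_+$ independent of $(Z,W)$ given $Z_+$. The law of $(Z_{\tau+j},W_2)$ is within $o(1)$ of $\beta(y)P_y(w)$. Hence (ii) has probability at most
$$\sum_z\ \max_{y,\,w\in A^j:\ yw=z}\beta(y)P_y(w)+o(1)\le uv+e_1+e_2+o(1).$$

Now average over the sources, and fix $\delta>0$. The set defining $e_1$ has at most $k/u$ states, so Lemma 3(a) gives $Ee_1\le\delta$ for a large $u\ge1$. Put $v=\delta/u$. By (1) and (R1), the set defining $e_2$ has mean size at most $(\lambda_2^j/v^2+o(1))k$. So $Ee_2\le\delta$ for large $j$. Altogether,
$$\Pr\{Z_+\ne Y_+\}\le5\delta+o(1).$$
After the first replacement, $Y_+$ is a randomized guess of $Z_+$ from $Z'_+$. Since $\delta$ is arbitrary, the best guess has vanishing error probability, and the same is true with the sources exchanged. There are thus maps $g:S'\to S$ and $g':S\to S'$, depending on the two sources, such that
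$$Z_t=g(Z'_t),\qquad Z'_t=g'(Z_t)$$
for all but $o(n)$ of the times $n_0\le t\le n$.

Call an edge $(z,a)$ of $F$ *matched* if $g\circ g'$ fixes $z$ and $za$, and $g'(za)=f'(g'(z),a)$. All but $o(n)$ of the steps in this period use matched edges. By Lemma 3(b) and (c), the set of states all of whose edges are matched has empirical probability $1-o(1)$. By Lemma 3(d), it has $k-o(k)$ elements. Finally, $g'$ is injective on the fixed points of $g\circ g'$. Giving each such $z$ the number of $g'(z)$ makes the two machines agree on every matched edge. Hence $\Delta(F,F')=o(k)$. □

## References

Barron, A.R. and T.M. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–1054.

Bordenave, C., P. Caputo and J. Salez (2019). Cutoff at the "entropic time" for sparse Markov chains. *Probab. Theory Related Fields* **173**, 261–292.

Cai, X.S. and L. Devroye (2017). The graph structure of a deterministic automaton chosen at random. *Random Structures Algorithms* **51**, 428–458.

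Cheng, Y. (2026). Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.

Clark, A. and F. Thollard (2004). PAC-learnability of probabilistic deterministic finite state automata. *J. Mach. Learn. Res.* **5**, 473–497.

Feder, M. and N. Merhav (1996). Hierarchical universal coding. *IEEE Trans. Inform. Theory* **42**, 1354–1364.

Freund, Y., M. Kearns, D. Ron, R. Rubinfeld, R.E. Schapire and L. Sellie (1997). Efficient learning of typical finite automata from random walks. *Inform. and Comput.* **138**, 23–48.

Grusho, A.A. (1973). Limit distributions of certain characteristics of random automaton graphs. *Math. Notes* **14**, 633–637.

Häggström, O. (1997). Infinite clusters in dependent automorphism invariant percolation on trees. *Ann. Probab.* **25**, 1423–1436.

Han, Y., S. Jana and Y. Wu (2023). Optimal prediction of Markov chains with and without spectral gap. *IEEE Trans. Inform. Theory* **69**, 3920–3959.

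Haussler, D. and M. Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25**, 2451–2492.

Krichevsky, R.E. and V.K. Trofimov (1981). The performance of universal encoding. *IEEE Trans. Inform. Theory* **27**, 199–207.

Merhav, N. and M. Feder (1995). A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inform. Theory* **41**, 714–722.

Niles-Weed, J. and I. Zadik (2021). It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422.

Reeves, G., J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. In: *Proc. 32nd Conf. on Learning Theory*, 2652–2663.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* **30**, 629–636.

Rissanen, J. (1986a). Stochastic complexity and modeling. *Ann. Statist.* **14**, 1080–1100.

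Rissanen, J. (1986b). Complexity of strings in the class of Markov sources. *IEEE Trans. Inform. Theory* **32**, 526–532.

Rudich, S. (1985). Inferring the structure of a Markov chain from its output. In: *Proc. 26th IEEE Symp. on Foundations of Computer Science*, 321–326.

Tatwawadi, K., J. Jiao and T. Weissman (2018). Minimax redundancy for Markov chains with large state space. In: *Proc. IEEE Internat. Symp. on Information Theory*.

Trevisan, L. (2001). Extractors and pseudorandom generators. *J. ACM* **48**, 860–879.

Weinberger, M.J. and M. Feder (1994). Predictive stochastic complexity and model estimation for finite-state processes. *J. Statist. Plann. Inference* **39**, 353–372.

Weinberger, M.J., N. Merhav and M. Feder (1994). Optimal sequential probability assignment for individual sequences. *IEEE Trans. Inform. Theory* **40**, 384–396.
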